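# Cut-Free Proof Systems for the Modal μ-Calculus without Conditions on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekker, Kloibhofer, Marti & Venema used a determinization construction to obtain a cut-free cyclic system BT for the modal μ-calculus. Its sequents consist of annotated formulas only, but its proofs must satisfy a condition on all strongly connected subgraphs. We remove first this condition, and then the annotations and the cycles. In our cyclic system CN, sequents are again sets of annotated formulas, a leaf is checked by comparing it with its companion, and the height bound of BT is retained. Our system SI is a well-founded sequent calculus without cut and without annotations. Besides the usual tableau rules it has identity axioms for all formulas, a weakening rule that may act inside formulas, and a one-premise induction rule with a fresh proposition letter. Both systems are sound and complete for the full language. This answers a question of Dekker et al. and a question of Kloibhofer.

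**Keywords:** modal mu-calculus · cut-free completeness · cyclic proofs · induction rule · determinization

## 1 Introduction

*The modal μ-calculus.* Adding least and greatest fixpoints to modal logic gives a language that subsumes many temporal and dynamic logics, while remaining decidable and keeping the finite model property. Its proof theory is harder than these facts suggest. Kozen's axiomatization [11] was proved complete by Walukiewicz [21], in an argument that relies on the cut rule.

*Derivation systems.* Cut can be avoided by admitting infinite proofs. In the system NW, which comes from the tableaux of Niwiński & Walukiewicz [14], every infinite branch must carry a trail of formulas dominated by a greatest fixpoint. Jungteerapanich [8] and Stirling [19] obtained a finite, cyclic system JS by recording a Safra construction in the sequents. Their sequents contain annotated formulas and a *control*, which is a list of names. A condition is imposed on the path from each companion to each of its leaves.

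Dekker, Kloibhofer, Marti & Venema [3] showed that the control can be dropped. Their main theorem is the soundness and completeness of a system BT whose sequents are just sets of annotated formulas. The price is a less local condition, which concerns every strongly connected subgraph of the proof.

*Two questions.* Dekker et al. ask whether a system can have both control-free sequents and a local condition [3, Section 5]. A natural candidate was the system Clo of Afshari & Leigh [1], but Kloibhofer [9] showed it to be incomplete. Afshari & Leigh had derived from Clo the completeness of a well-founded cut-free calculus $\mathsf{Koz}_s^-$, so this argument failed as well. Kloibhofer therefore asked whether the μ-calculus has a complete system that is finitary, well-founded and cut-free [9, Question 3].

*Our contribution.* We answer both questions positively, for arbitrary formulas, guarded or not. Let $n$ be the size of the closure of the sequent to be proved.

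1. We give a sound and complete cyclic system CN, for *counted names* (Theorem 3). Formulas are annotated by multisets of names, and a name records the level of the proof at which it was introduced. There is no control and no condition on paths or subgraphs: a leaf only has to be obtained from its companion by a fixed syntactic operation. Proofs obey the height bound given for BT in [3].

2. Our main result is that annotations and cycles can be eliminated too (Theorem 4). The calculus SI, for *simultaneous induction*, extends the finite part of NW by identity axioms, by deletion of disjuncts inside formulas, and by the rule
$$
\frac{\xi',\ \Gamma[\xi'/z]}{\xi,\ \Gamma[\xi/z]}
\qquad \xi=\nu x.\varphi,\quad \xi'=\nu x.\varphi[(z\vee\overline\Gamma)\vee x/x].
$$
Here $z$ is a proposition letter that is absent from $\xi$ and occurs only positively in $\Gamma$, and $\overline\Gamma$ is the negation of $\bigvee\Gamma$. The calculus is sound, and every valid sequent has a proof of height $2^{O(n^4\log n)}$.

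Read upwards, the induction rule computes its invariant from the conclusion and a choice of occurrences of $\xi$, so no formula has to be guessed. Unlike CN, however, SI does not stay within the closure of the root.

*Related work.* If $z$ does not occur in $\Gamma$, our rule is, up to an idle disjunct, the strong induction rule of $\mathsf{Koz}_s^-$ [1], which goes back to a lemma of Kozen [11]. That calculus also has a deep rule for disjunction, and discharge rules that only compare a leaf with its companion also appear in [1]. Our addition is to strengthen occurrences of $\xi$ in the context at the same time. This is in the spirit of the fixpoint induction of Scott & de Bakker [17].

Jäger, Kretz & Studer [7] obtained a finite cut-free system by truncating an ω-rule. There the number of premises depends on the conclusion, through the bound of the small model theorem, whereas the rules of SI involve no such bound. The completeness results of Afshari, Leigh & Menéndez Turata [2] for finitary systems use cut.

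The method of unfolding a cyclic proof until its cycles can be read as inductions is due to Sprenger & Dam [18]. Grotenhuis & Otten [6] give a general version. The target systems in these works have quantifiers and an explicit well-founded order, which we do not have at our disposal. For annotated systems in general see [10, 13].

The determinization we use is not new. It is Safra's [16], in the form given by Jungteerapanich and Stirling, combined with Piterman's ranking of names by age [15].

*Overview of paper.* Section 2 fixes notation and Section 3 describes the determinization. Sections 4 and 5 treat CN and SI. The appendix contains the proofs omitted from the main text.

## 2 Preliminaries

*Syntax.* We use disjoint infinite sets of proposition letters $p,z,\dots$ and fixpoint variables $x,y,\dots$. Formulas are given by
$$
\varphi::=p\mid\overline p\mid\bot\mid\top\mid x\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu x.\varphi\mid\nu x.\varphi ,
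$$
with the usual Kripke semantics. A *sentence* is a formula without free fixpoint variables. A *sequent* is a finite set of sentences, and it is *valid* if its disjunction is. The negation $\overline\varphi$ of a sentence is obtained by dualizing all symbols other than the fixpoint variables. We write $\overline\Gamma$ for the conjunction of the $\overline\gamma$ with $\gamma\in\Gamma$, taken in a fixed order. The empty conjunction is $\top$.

The *unfolding* of $\xi=\eta x.\varphi$, where $\eta\in\{\mu,\nu\}$, is $\varphi[\xi/x]$. A *trace* is a sequence of sentences that passes from a boolean or modal formula to an immediate subformula, and from a fixpoint formula to its unfolding. The finite set of sentences reachable by traces from a sequent $\Phi$ is $\mathsf{Clos}(\Phi)$, and $\mathsf{Fix}(\Phi)$ is the set of its fixpoint formulas. Every infinite trace has a unique *dominant* fixpoint formula, which occurs infinitely often and is a subformula of almost all members of the trace (see [3, Section 2]).

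*Priorities.* A *priority function* is a map $\Omega:\mathsf{Fix}(\Phi)\to\omega$ with two properties. It is even exactly on the ν-formulas. On every infinite trace, the dominant formula has the least priority among the fixpoint formulas that occur infinitely often.

The parity function of [3] is an example. We call $\Omega$ *strict* if it is injective and gives shorter formulas smaller priorities. A strict priority function is obtained by listing $\mathsf{Fix}(\Phi)$ by length and assigning increasing numbers of the right parity.

Throughout, $n=|\mathsf{Clos}(\Phi)|$, and $e\le n$ is the number of even values of $\Omega$, or $1$ if there are none. We put $M=en$. Asymptotic bounds are for $n\ge2$.

*The system NW.* Derivations are possibly infinite trees, with the root at the bottom, built from the axioms $p,\overline p,\Gamma$ and $\top,\Gamma$ by the following *logical rules*:
$$
\mathsf R_\vee\,\frac{\varphi,\psi,\Gamma}{\varphi\vee\psi,\Gamma}\qquad
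\mathsf R_\wedge\,\frac{\varphi,\Gamma\qquad\psi,\Gamma}{\varphi\wedge\psi,\Gamma}\qquad
\mathsf R_\Box\,\frac{\varphi,\Gamma}{\Box\varphi,\Diamond\Gamma,\Delta}\qquad
\mathsf R_\eta\,\frac{\varphi[\eta x.\varphi/x],\Gamma}{\eta x.\varphi,\Gamma}
$$
A rule instance and one of its premises determine a set of *steps* $(\varphi,k,\psi)$, which link a formula of the conclusion to a formula of the premise. In $\mathsf R_\Box$, the formulas of $\Box\varphi,\Diamond\Gamma$ are linked to their immediate subformulas. In the other rules, the principal formula is linked to the formulas that replace it, and each member of $\Gamma$ is linked to itself.

The *label* $k$ is $\Omega(\xi)$ for the step that unfolds a principal formula $\xi$. For all other steps it is $\infty$, which does not count as even. Note that every formula of the premise is the target of some step.

A *ν-trail* on an infinite branch is a sequence of consecutive steps along the branch such that the least label occurring infinitely often is even. An *NW proof* is a derivation with a ν-trail on every infinite branch.

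**Theorem 1** ([14]; for unguarded formulas see [5, 20] and [3, Theorem 1]). *A sequent is valid iff it has an NW proof.*

We use two further known results. A sentence that holds at all states of all finite models is valid [12]. A player who wins a parity game on a finite graph has a positional winning strategy [4].

## 3 Determinization with names

Fix $\Phi$ and a priority function $\Omega$. A *name* is a pair $\alpha=(k,t)$, where the *priority* $k$ is an even value of $\Omega$ and the *date* $t$ is a natural number. Names with smaller dates are *older*.

We order names lexicographically, priority first, and add a greatest element $\infty$. Finite words of names are compared lexicographically after padding them with $\infty$. In particular, a proper extension of a word is smaller than that word.

Let $f$ map the formulas of a sequent $\Gamma\subseteq\mathsf{Clos}(\Phi)$ to words of names. A name is *covered* in a word if it is immediately followed there by a name of the same priority. It is *ripe* in $f$ if it occurs in $f$ and is covered in every word of $f$ that contains it. We call $f$ a *macrostate* if:

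- **(M1)** Along each word, dates increase strictly and priorities increase weakly.
- **(M2)** Distinct names of $f$ have distinct dates, and two words that contain the same name coincide up to that name.
- **(M3)** No name is ripe.

A macrostate has at most $M$ names. Indeed, by (M1) and (M3) each name is the last one of its priority in one of at most $n$ words.

Given an NW derivation of $\Phi$, we write $\Gamma_v$ for the sequent at a node $v$ and define a macrostate $f_v$ on it. At the root all words are empty. If $v$ has depth $t$ and $v'$ is a child of $v$, then $f_{v'}$ is obtained as follows.

1. **Move.** Each step $(\varphi,k,\psi)$ offers a word to $\psi$. This word is $f_v(\varphi)$ with all names of priority greater than $k$ deleted, followed by the new name $(k,t)$ if $k$ is even.
2. **Select.** Let $g(\psi)$ be the least word offered to $\psi$.
3. **Reset.** Cut each word of $g$ directly after its first name that is ripe in $g$, if there is one. These first ripe names are said to be *reset* on the edge from $v$ to $v'$.

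Words change only by passing to a prefix or by appending the new name. So along a branch a name always has the same predecessors in its words, and a name that has disappeared never returns.

**Lemma 1.** *Every $f_v$ is a macrostate. If an infinite branch has a ν-trail, then some name is reset infinitely often on it.*

Let $\alpha_1,\alpha_2,\dots$ be the names of $f_v$, oldest first, and let $i$ be least such that $\alpha_i$ is absent from $f_{v'}$ or is reset. The *grade* of the edge from $v$ to $v'$ is $2i-1$ in the first case and $2i$ in the second. If there is no such $i$, the grade is $2M+1$. Since new names are younger than existing ones, we have:

**(G)** Suppose that a path starts at a node with at least $i$ names and has only grades $\ge2i$. Then the $i$ oldest names stay the same along the path. The first $i-1$ of them are never reset, and the $i$-th is reset exactly on the edges of grade $2i$.

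Two macrostates have the same *shape* if they have the same domain and differ by a bijective renaming that preserves priorities and the order of dates. The shape of a node is that of its macrostate. We call an NW derivation *even* if, whenever a node and one of its proper ancestors have the same shape, the least grade between them is even.

**Theorem 2.** *The number $N$ of shapes is $n^{O(en)}$. If $\Phi$ is valid, then it has an even NW derivation.*

## 4 CN proofs

### 4.1 Proof system

An *annotation* is a finite multiset $a$ of names. We write $a(\alpha)$ for the multiplicity of $\alpha$ and order annotations pointwise. We need two operations.

- For a label $k$ and a date $t$, we obtain $a*(k,t)$ by deleting all names of priority greater than $k$. If $k$ is even, we also add one copy of each name of priority $k$ that occurs in $a$, and one copy of $(k,t)$. In particular $a*(\infty,t)=a$.
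- For a name $\alpha$, we obtain $a^{+\alpha}$ by deleting all names younger than $\alpha$ and, if $\alpha$ occurs in $a$, adding one copy of $\alpha$.

An *annotated sequent* $\Sigma$ is a finite set of pairs $\varphi^a$ with $\varphi\in\mathsf{Clos}(\Phi)$. Applying the second operation to all its annotations gives $\Sigma^{+\alpha}$.

The axioms of CN are those of NW with arbitrary annotations. Its logical rules are
$$
\frac{\varphi^a,\psi^a,\Sigma}{(\varphi\vee\psi)^a,\Sigma}\qquad
\frac{\varphi^a,\Sigma\qquad\psi^a,\Sigma}{(\varphi\wedge\psi)^a,\Sigma}\qquad
\frac{\varphi^a,\Sigma}{(\Box\varphi)^a,\Diamond\Sigma,\Sigma'}\qquad
\frac{\varphi[\xi/x]^{\,a*(\Omega(\xi),t)},\Sigma}{\xi^a,\Sigma}
$$
In the last rule $\xi=\eta x.\varphi$, and $t$ is the number of logical inferences below this one. There are two structural rules:
$$
\mathsf W\ \frac{\Sigma'}{\Sigma}\qquad\qquad
\mathsf D^{\mathsf x}\ \frac{\begin{matrix}[\Sigma^{+\alpha}]^{\mathsf x}\\ \vdots\\ \Sigma\end{matrix}}{\Sigma}
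$$
In $\mathsf W$, the two sequents have the same underlying formulas, and for each $\varphi^b\in\Sigma'$ there is $\varphi^a\in\Sigma$ with $b\le a$. The rule $\mathsf D^{\mathsf x}$ has its own token $\mathsf x$ and discharges the leaves above it that are marked with this token. Its conclusion is their *companion*. Each such leaf must be $\Sigma^{+\alpha}$ for some name $\alpha$ that occurs in $\Sigma$. Different leaves may use different names.

**Definition 1.** A *CN proof* of $\Phi$ is a finite tree built by these rules, whose root is $\Phi$ with empty annotations and whose leaves are axioms or discharged leaves.

### 4.2 Soundness and Completeness

**Lemma 2.** *If $\Phi$ has a CN proof, then $\Phi$ is valid.*

*Proof.* Add a back edge from each discharged leaf to its companion, and consider an infinite path from the root. We show that its logical inferences carry a ν-trail.

Let $L\neq\varnothing$ be the set of leaves that are visited infinitely often. For $l\in L$ let $\alpha_l$ be the name used to discharge $l$. Choose $l_0\in L$ such that $\alpha=\alpha_{l_0}$ has least date, and let $k$ be the priority of $\alpha$. Pass to a tail of the path on which every node is visited infinitely often.

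The name $\alpha$ is not introduced on this tail. To see this, suppose that a node $v$ of the tail introduces a name of date $t$. The path returns to $v$, so some $l\in L$ above $v$ has its companion below $v$. The name $\alpha_l$ occurs at that companion, and was therefore introduced still lower on the same branch. Hence $\alpha_l$, and with it $\alpha$, has a date smaller than $t$.

Call $a(\alpha)$ the *value* of $\varphi^a$. For each edge of the tail, every annotated formula of positive value at its end has a predecessor of positive value at its start, as follows.

- At a logical inference the two are linked by a step with label $\ge k$. The value rises by one if the label is $k$, and is unchanged otherwise.
- At $\mathsf W$ and $\mathsf D$ the formula is unchanged and the value does not rise.
- On the back edge from $l$, the predecessor of $\varphi^a$ is $\varphi$ with annotation $a^{+\alpha_l}$. Since $\alpha$ is not younger than $\alpha_l$, the value does not rise. If $l=l_0$, it falls by one.

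Formulas of positive value appear arbitrarily late, because $\alpha$ occurs at the companion of $l_0$. König's Lemma gives an infinite sequence of such formulas, each a predecessor of the next. Its value falls infinitely often, so it also rises infinitely often. Thus the label $k$ occurs infinitely often and no smaller label occurs. Extending the sequence back to the root gives a ν-trail.

In particular, every infinite path contains infinitely many logical inferences. Unravel the proof, erase the annotations, and contract the structural inferences and back edges. The result is an NW proof of $\Phi$, and Theorem 1 applies. ∎

For completeness we read annotations off the macrostates of an NW derivation. Let $r_v(\alpha)$ be the number of resets of $\alpha$ between the root and $v$. For $\varphi\in\Gamma_v$ put
$$
a_v(\varphi)(\alpha)=
\begin{cases}
0&\text{if $\alpha$ does not occur in } f_v(\varphi),\\
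r_v(\alpha)+1&\text{if it occurs and is not covered,}\\
r_v(\alpha)+2&\text{if it is covered.}
\end{cases}
$$
A reset uncovers a name and raises its count by one, so it leaves the multiplicity of that name unchanged. This is why CN needs no reset rule.

**Lemma 3.** *Let $v$ have depth $t$ and let $v'$ be a child of $v$. For each $\psi\in\Gamma_{v'}$ there is a step $(\varphi,k,\psi)$ with $a_{v'}(\psi)\le a_v(\varphi)*(k,t)$.*

*Proof.* Take a step whose offer is selected for $\psi$, and evaluate this offer by the displayed formula, with the counts $r_v$. Deleting the names of priority greater than $k$ does not affect which of the other names are covered. If $(k,t)$ is appended, it gets multiplicity one and covers at most one further name, which has priority $k$. So the result is at most $a_v(\varphi)*(k,t)$.

In the Reset stage, the names that are cut off get multiplicity zero. The reset name of the word, if there is one, keeps its multiplicity, because $r_v(\alpha)+2=r_{v'}(\alpha)+1$. The other remaining names are not ripe, and keep both their counts and their successors. ∎

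**Lemma 4.** *In an even derivation, let $u$ be a proper ancestor of $v$ of the same shape. Let $2i$ be the least grade between them, and suppose it occurs $d$ times. Then $f_u$ has an $i$-th oldest name $\alpha$, and for all $\varphi\in\Gamma_u=\Gamma_v$:*

1. *$a_u(\varphi)$ and $a_v(\varphi)$ agree on the names older than $\alpha$;*
2. *if $a_u(\varphi)(\alpha)>0$, then $a_v(\varphi)(\alpha)=a_u(\varphi)(\alpha)+d$.*

*Proof.* The source of an edge of grade $2i$ has at least $i$ names. By (G) so has $v$, and hence so has $u$. By (G) again, $u$ and $v$ have the same $i$ oldest names, so the renaming between $f_u$ and $f_v$ fixes these names. Each of them therefore occurs, or is covered, in $f_u(\varphi)$ iff the same holds in $f_v(\varphi)$. Between $u$ and $v$ the first $i-1$ of them are not reset, and $\alpha$ is reset $d$ times. ∎

**Theorem 3 (Soundness and Completeness).** *For any priority function, a sequent $\Phi$ is valid iff it has a CN proof. The proof can be chosen of height $n^{O(en)}$.*

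*Proof.* Soundness is Lemma 2. If $\Phi$ is valid, take an even derivation and cut each branch at the first node whose shape has occurred before on that branch. The resulting tree has depth at most $N$.

Label each node $v$ by $\Sigma_v=\{\varphi^{a_v(\varphi)}\mid\varphi\in\Gamma_v\}$. By Lemma 3, each NW inference can be replaced by the corresponding CN inference, with one application of $\mathsf W$ above each premise. Now let $v$ be a node where we have cut, and $u$ its ancestor of the same shape. Lemma 4 gives a name $\alpha$ of $\Sigma_u$ such that $\Sigma_v$ follows from $\Sigma_u^{+\alpha}$ by $\mathsf W$. Discharge this leaf by a rule $\mathsf D$ inserted at $u$. One such rule per node suffices, so the height is $O(N)$. ∎

**Remark 1.** For the parity function of [3], with greatest even priority $m$, we have $e\le m/2+1$. So Theorem 3 gives the bound stated there for BT. In the proofs just constructed, a sequent contains at most $M+1$ names, and dates and multiplicities are $O(N)$. Written in binary, these numbers have length polynomial in $n$.

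## 5 SI proofs

### 5.1 Proof system

Write $\psi\trianglelefteq\chi$ if $\psi$ is obtained from $\chi$ by repeatedly (possibly zero times) replacing an occurrence of a disjunction by one of its two disjuncts. This relation is a preorder and is compatible with all connectives. Moreover, $\psi\trianglelefteq\chi$ and $\gamma\trianglelefteq\delta$ imply $\psi[\gamma/x]\trianglelefteq\chi[\delta/x]$.

**Definition 2.** An *SI proof* is a finite tree of sequents built from the axioms $\varphi,\overline\varphi,\Gamma$ and $\top,\Gamma$ by the logical rules of NW and the rules
$$
\mathsf{Del}\ \frac{\Gamma'}{\Gamma}\qquad\qquad
\mathsf{Ind}\ \frac{\xi',\ \Gamma[\xi'/z]}{\xi,\ \Gamma[\xi/z]}
$$
In $\mathsf{Del}$, for each $\psi\in\Gamma'$ there is $\chi\in\Gamma$ with $\psi\trianglelefteq\chi$. In $\mathsf{Ind}$,
$$
\xi=\nu x.\varphi,\qquad\xi'=\nu x.\varphi[(z\vee\overline\Gamma)\vee x/x],
$$
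neither $z$ nor $\overline z$ occurs in $\xi$, and $\overline z$ does not occur in $\Gamma$.

Up to the choice of the letter $z$, every sequent is the conclusion of only finitely many rule instances.

**Example 1.** Put $\zeta(x)=\nu y.\Box(p\wedge(\Box x\vee\Diamond y))$ and $\xi=\nu x.\Diamond(\overline p\wedge(\Box x\vee\Diamond\zeta(x)))$. The sequent $\xi,\zeta(\xi)$ is Kloibhofer's example of a valid sequent without a Clo proof [9]. We prove it in SI, working upwards.

First apply $\mathsf{Ind}$ with $\Gamma=\{\zeta(z)\}$. This gives $\xi',\zeta(\xi')$, where $\xi'$ is formed with $\theta=z\vee\overline{\zeta(z)}$. Next apply $\mathsf{Ind}$ to $\zeta(\xi')$, with $\Gamma=\{\xi'\}$ and a new letter $z'$. This gives $\xi',\zeta'$, where $\zeta'$ is formed with $\theta'=z'\vee\overline{\xi'}$. Two unfoldings and $\mathsf R_\Box$ lead to $\overline p\wedge\chi_1,\ p\wedge\chi_2$, where
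$$
\chi_1=\Box(\theta\vee\xi')\vee\Diamond\zeta(\theta\vee\xi'),\qquad
\chi_2=\Box\xi'\vee\Diamond(\theta'\vee\zeta').
$$
After splitting the conjunctions, each sequent is an axiom or contains $\chi_1$ or $\chi_2$. The rules $\mathsf R_\vee$, $\mathsf R_\Box$ and $\mathsf{Del}$ reduce $\chi_1$ to the axiom $\overline{\zeta(z)},\zeta(z)$, and $\chi_2$ to the axiom $\xi',\overline{\xi'}$.

### 5.2 Soundness and Completeness

**Lemma 5.** *Every sequent with an SI proof is valid.*

*Proof.* The axioms are valid and the logical rules preserve validity. So does $\mathsf{Del}$, since all connectives are monotone. Suppose that the premise of $\mathsf{Ind}$ is valid. By the finite model property it suffices to verify the conclusion in a model with a finite set of states $W$.

For $U\subseteq W$, let $F(U)$ be the denotation of $\varphi$ with $x$ interpreted as $U$. This does not depend on the interpretation of $z$. Let $G(U)$ be the denotation of $\bigvee\Gamma$ with $z$ interpreted as $U$. Put $U_0=W$ and $U_{j+1}=F(U_j)$. We show by induction that
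$$
U_j\cup G(U_j)=W .
$$
This is trivial for $j=0$. Assume it for $j$, and interpret $z$ as $U_j$. Then $\overline\Gamma$ denotes a subset of $U_j$, so $z\vee\overline\Gamma$ denotes exactly $U_j$. Hence $\xi'$ denotes the greatest fixpoint of $U\mapsto F(U_j\cup U)$. Since the sets $U_i$ decrease, iterating this map from $W$ gives $U_0,U_1,\dots,U_{j+1},U_{j+1},\dots$. So $\xi'$ denotes $U_{j+1}$, and validity of the premise gives $U_{j+1}\cup G(U_{j+1})=W$.

For large $j$ the set $U_j$ is the denotation of $\xi$. The conclusion therefore holds at every state. ∎

For completeness, fix a valid sequent $\Phi$, a *strict* priority function $\Omega$, and an even derivation $\rho$ of $\Phi$. As $\Omega$ is injective, every name has a *type*, namely the ν-formula of $\mathsf{Fix}(\Phi)$ with the same priority. We shall write the annotations $a_v(\varphi)$ into the formulas.

*The translation.* A *marker* is a letter $z$ that does not occur in $\Phi$, together with a name $o(z)$ called its *owner*, a natural number $h(z)$, and a sentence $\theta_z$. Its type is that of its owner. The marker is *attached* in an annotation $a$ if $a(o(z))>0$, and *ready* in $a$ if $a(o(z))>h(z)$. For a list $Y=z_1\cdots z_s$ of markers we abbreviate
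$$
Y\vee\chi=\theta_{z_1}\vee(\theta_{z_2}\vee\cdots(\theta_{z_s}\vee\chi)\cdots).
$$
If $Y$ is empty, this is $\chi$.

Let $Z$ be a list of markers and $a$ an annotation. We define $\langle\chi\rangle^Z_a$ for all formulas $\chi$. The translation fixes constants, literals and variables, and commutes with $\vee,\wedge,\Diamond,\Box$ and $\mu x$. The remaining clause is
$$
\langle\nu x.\varphi\rangle^Z_a=R\vee\nu x.\big(\langle\varphi\rangle^Z_a[A\vee x/x]\big).
$$
Here $A$ and $R$ are the sublists of $Z$ formed by the markers of type $\nu x.\varphi$ that are attached in $a$ and ready in $a$, respectively. Both are empty if $\nu x.\varphi\notin\mathsf{Fix}(\Phi)$. The ν-formula following $R$ is the *core* of the translation. For a μ-formula, the core is the whole translation.

If $z$ is a further marker, of type $\xi$, we define $\langle\chi\rangle^Z_a\{z\}$ by the same recursion, except that $\xi$ is sent to $R\vee z$. This uses only the letter $z$ and its type.

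**Lemma 6.**

1. *If $Y$ is a sublist of $Z$ and $b(o(z'))\le a(o(z'))$ for all $z'$ in $Y$, then $\langle\chi\rangle^Y_b\trianglelefteq\langle\chi\rangle^Z_a$ and $\langle\chi\rangle^Y_b\{z\}\trianglelefteq\langle\chi\rangle^Z_a\{z\}$.*
2. *Let $\xi=\eta x.\varphi\in\mathsf{Fix}(\Phi)$ and $b=a*(\Omega(\xi),t)$, where $t$ exceeds the dates of all owners of markers in $Z$. Then $\langle\varphi[\xi/x]\rangle^Z_b\trianglelefteq\chi$, where $\chi$ is the unfolding of the core of $\langle\xi\rangle^Z_a$.*
3. *Let $z$ be a marker of type $\xi$ that occurs neither in $\chi$ nor in any $\theta_{z'}$ with $z'$ in $Z$. Let $Z^+$ be $Z$ followed by $z$. Let $P=\nu x.\delta$ be the core of $\langle\xi\rangle^Z_a$, put $P'=\nu x.\delta[\theta_z\vee x/x]$, and let $C=\langle\chi\rangle^Z_a\{z\}$. Then $\langle\chi\rangle^Z_a=C[P/z]$, and*
$$
\langle\chi\rangle^{Z^+}_a=
\begin{cases}
C[P'/z]&\text{if $z$ is attached but not ready in $a$,}\\
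C[\theta_z\vee P'/z]&\text{if $z$ is ready in $a$.}
\end{cases}
$$

*Where to apply induction.* Say that a node $v$ of $\rho$ *unfolds* a name $\alpha$ if its principal formula is the type $\xi$ of $\alpha$ and $\alpha$ occurs in $f_v(\xi)$. The name $\alpha$ is *due* at $v$ if it has been reset below $v$, and $v$ is the first node to unfold $\alpha$ since the latest of these resets. Along any branch we have:

**(D)** Between two nodes at which $\alpha$ is due there is a reset of $\alpha$. Between two consecutive resets of $\alpha$ there is a node at which $\alpha$ is due.

The first statement holds by definition. For the second, note that directly after a reset $\alpha$ is the last name of every word that contains it. At the next reset it is covered. The covering name must have been appended in the meantime, at a node that unfolds $\alpha$.

*The construction.* For a node $v$ and a list $Z$ put
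$$
T(v,Z)=\{\langle\varphi\rangle^Z_{a_v(\varphi)}\mid\varphi\in\Gamma_v\}.
$$
Working upwards, we assign a list $Z_v$ to every node $v$ of $\rho$, and derive $T(v,Z_v)$ from the sequents $T(v',Z_{v'})$ of its children. At the root the list is empty, so that the sequent is $\Phi$. Each node is treated in two stages.

**Stage 1: from $T(v,Z_v)$ up to $T(v,Z_v^+)$.** If no name is due at $v$, put $Z_v^+=Z_v$ and do nothing. Otherwise let $\alpha$ be the oldest due name and $\xi$ its type. Obtain $Z$ from $Z_v$ by discarding the markers whose owners are younger than $\alpha$. Let
$$
S=\{\varphi\in\Gamma_v\mid\alpha\text{ occurs in }f_v(\varphi)\},
$$
and note that $\xi\in S$.

The core of $\langle\xi\rangle^Z_{a_v(\varphi)}$ is the same formula $P$ for all $\varphi\in S$. Indeed, by (M1) and (M2) these annotations agree on all names older than $\alpha$. The markers owned by $\alpha$ are attached in all of them. Whether these markers are ready does not affect the core, since $\xi$ is not a proper subformula of itself.

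Take a letter $z$ that has not been used so far, and make it a marker by putting
$$
o(z)=\alpha,\qquad h(z)=r_v(\alpha)+2,\qquad\theta_z=z\vee\overline{\Delta_z},
$$
where
$$
\Delta_z=\big\{\langle\varphi\rangle^Z_{a_v(\varphi)}\{z\}\ \big|\ \varphi\in S\big\}\cup\big\{\langle\varphi\rangle^Z_{a_v(\varphi)}\ \big|\ \varphi\in\Gamma_v\setminus S\big\}.
$$
Let $Z_v^+$ be $Z$ followed by $z$. The new marker is attached in $a_v(\varphi)$ exactly for $\varphi\in S$, and it is ready in none of these annotations. With $P'$ as in Lemma 6(3), we get
$$
T(v,Z)=\Delta_z[P/z],\qquad T(v,Z_v^+)=\Delta_z[P'/z].
$$
By Lemma 6(1), and since $P\trianglelefteq\langle\xi\rangle^Z_{a_v(\xi)}$, the rule $\mathsf{Del}$ reduces $T(v,Z_v)$ to $P,\Delta_z[P/z]$. As $z$ is fresh, $\mathsf{Ind}$ reduces this to $P',\Delta_z[P'/z]$. Another $\mathsf{Del}$ leads to $T(v,Z_v^+)$.

**Stage 2: the rule of $\rho$ at $v$.** If $\Gamma_v$ is an axiom of NW, then so is $T(v,Z_v^+)$. Otherwise let $t$ be the depth of $v$, and put $Z_{v'}=Z_v^+$ for all children $v'$. If the rule is $\mathsf R_\vee$, $\mathsf R_\wedge$ or $\mathsf R_\Box$, apply the same rule to the translated formulas. If it is $\mathsf R_\eta$, use $\mathsf{Del}$ to pass to the core of the translated principal formula, keeping all side formulas, and unfold this core.

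For every step $(\varphi,k,\psi)$ towards $v'$, the corresponding premise now contains a formula $\chi$ with
$$
\langle\psi\rangle^{Z_v^+}_{a_v(\varphi)*(k,t)}\trianglelefteq\chi .
$$
For $k=\infty$ this holds with equality, and otherwise it is Lemma 6(2). By Lemmas 3 and 6(1), $\mathsf{Del}$ reduces the premise to $T(v',Z_{v'})$.

Each node of $\rho$ has cost at most six inferences along a branch. It remains to close the long branches. Put $K=M(2N+2)$.

**Lemma 7.** *Every path of $K^{2M+1}$ edges in $\rho$ contains a node $v$ such that $T(v,Z_v)$ has an SI proof of height at most $n+1$.*

*Proof.* Any sequence of $K^D$ numbers taken from a set of size $D$ has a segment whose least number occurs at least $K$ times. This follows by induction on $D$: if the least number of the set occurs fewer than $K$ times, then some segment of length $K^{D-1}$ avoids it.

Apply this to the grades along the path, and let the segment begin with an edge of its least grade. Since $K>N$, two edges of this grade start at nodes of the same shape. As $\rho$ is even, the grade is an even number $2i$. By (G), the $i$ oldest names are constant on the segment. The $i$-th of them, $\alpha$, is reset at least $K$ times there, and the older ones are not reset.

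By (D), $\alpha$ is due at $K-1$ or more nodes of the segment, and each of the at most $M-1$ older names is due at most once. Remove the nodes at which an older name is due. This leaves at most $M$ intervals, which together contain at least $K-M=M(2N+1)$ nodes where $\alpha$ is due. So one interval contains $2N+1$ such nodes, and three of these have the same shape. Let $u$ be the first and $v$ the last of the three. By (D), $\alpha$ is reset $d\ge2$ times between them.

At $u$ the oldest due name is $\alpha$. Let $\xi$, $S$, $Z$ and $z$ be the data of Stage 1 at $u$. No owner of a marker in $Z_u^+$ is younger than $\alpha$, and no name older than $\alpha$ is due in the interval. Hence none of these markers is discarded, and $Z_u^+$ is a sublist of $Z_v$.

By Lemma 4, for each $\varphi\in\Gamma_u=\Gamma_v$ the annotation $a_v(\varphi)$ is at least $a_u(\varphi)$ on all owners of markers in $Z_u^+$. For $\varphi\in S$ the lemma also gives
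$$
a_v(\varphi)(\alpha)=a_u(\varphi)(\alpha)+d\ge r_u(\alpha)+3>h(z),
$$
so that $z$ is ready in $a_v(\varphi)$. Since $z\trianglelefteq\theta_z$, parts (1) and (3) of Lemma 6 yield, for $\varphi\in S$,
$$
\langle\varphi\rangle^Z_{a_u(\varphi)}\{z\}\ \trianglelefteq\
\langle\varphi\rangle^Z_{a_v(\varphi)}\{z\}\ \trianglelefteq\
\langle\varphi\rangle^{Z_u^+}_{a_v(\varphi)}\ \trianglelefteq\
\langle\varphi\rangle^{Z_v}_{a_v(\varphi)} .
$$
For $\varphi\notin S$, part (1) gives $\langle\varphi\rangle^Z_{a_u(\varphi)}\trianglelefteq\langle\varphi\rangle^{Z_v}_{a_v(\varphi)}$. Finally, $z$ is ready in $a_v(\xi)$ because $\xi\in S$, and so
$$
\overline{\Delta_z}\ \trianglelefteq\ \theta_z\ \trianglelefteq\ \langle\xi\rangle^{Z_v}_{a_v(\xi)} .
$$
Thus one application of $\mathsf{Del}$ reduces $T(v,Z_v)$ to $\overline{\Delta_z},\Delta_z$. As $|\Delta_z|\le n$, this sequent follows from identity axioms by fewer than $n$ applications of $\mathsf R_\wedge$. ∎

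**Theorem 4 (Soundness and Completeness).** *A sequent $\Phi$ is valid iff it has an SI proof. The proof can be chosen of height $2^{O(n^4\log n)}$, where $n=|\mathsf{Clos}(\Phi)|$.*

*Proof.* Soundness is Lemma 5. For a valid $\Phi$, follow the construction along each branch of $\rho$ until it reaches an axiom or the first node as in Lemma 7, and close the branch there. This gives a finite SI proof of height $O(K^{2M+1}+n)$. The bound follows from $M\le n^2$ and $\log N=O(n^2\log n)$. ∎

**Remark 2.** The bound concerns the height only. Each $\theta_z$ may contain copies of earlier sentences $\theta_{z'}$, so the formulas of an SI proof can be very long. In the CN proofs of Theorem 3, by contrast, all formulas belong to the closure of the root.

## 6 Conclusions and Future Work

Cut-free completeness for the modal μ-calculus requires neither a control nor a condition on cycles. If formulas may leave the closure, it requires no annotations and no cycles at all. Three questions remain open.

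First, we have not settled whether $\mathsf{Koz}_s^-$ itself is complete, since our proof uses occurrences of $z$ in the context. We also do not know whether $\mathsf{Del}$ can be replaced by ordinary weakening.

Second, all rules of SI other than $\mathsf{Ind}$ are easily derived in Kozen's system. By Theorem 4, a direct syntactic proof that $\mathsf{Ind}$ is admissible there would give a new proof of Walukiewicz's theorem.

Third, our soundness proof for $\mathsf{Ind}$ rests on the finite model property. It does not carry over to logics that lack this property, such as the two-way μ-calculus.

## A Appendix

### A.1 Determinization with names

*Proof of Lemma 1.* Suppose that $f_v$ is a macrostate. By (M1), the deletion in the Move stage removes a suffix. At most one step has a finite label, and the date $t$ exceeds all dates in $f_v$. So $g$, and hence $f_{v'}$, satisfies (M1) and (M2).

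For (M3), let $\alpha$ occur in $f_{v'}$. None of its predecessors is ripe in $g$, so by (M2) it survives in every word of $g$ that contains it. If $\alpha$ is ripe in $g$, it becomes the last name of all these words. Otherwise it is uncovered in one of them and stays so. In neither case is it ripe in $f_{v'}$.

Now let $(\varphi_t,k_t,\varphi_{t+1})_{t\in\omega}$ be a ν-trail on a branch with macrostates $f_0,f_1,\dots$. Let $k$ be the least label that occurs infinitely often; it is even. Let $w_t$ be $f_t(\varphi_t)$ with the names of priority greater than $k$ deleted. These words have length at most $M$, so there is a longest word $w$ that is a prefix of almost all of them.

Suppose that no name is reset infinitely often. Then for all large $t$ we have $k_t\ge k$, the word $w$ is a prefix of $w_t$, and no name of $w$ is reset. For such $t$ let $\beta_t$ be the name following $w$ in $w_t$, or $\infty$ if $w_t=w$.

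The trail offers to $\varphi_{t+1}$ a word that has $w_t$ as a prefix, and this word is $w_t\,(k,t)$ if $k_t=k$. The selected word is at most this offer. It also begins with $w$, because it has $w_{t+1}$ as a prefix. So if the offer continues $w$ with a name $\beta$ of priority at most $k$, then the selected word continues $w$ with a name $\beta'\le\beta$. This name is not cut off, as no name of $w$ is reset, and therefore $\beta_{t+1}=\beta'$.

It follows that $\beta_{t+1}\le\beta_t$ for all large $t$, and that $\beta_{t+1}\ne\infty$ whenever $k_t=k$. Names are well-ordered, so $\beta_t$ is eventually a fixed name. This contradicts the maximality of $w$. ∎

*Proof of Theorem 2.* Number the names of a macrostate by age. Its shape is determined by the following data:

- the number of names;
- for each name, its priority and its immediate predecessor, if any;
- for each formula of the closure, whether it is in the domain, and the last name of its word, if any.

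Hence $N\le(M+1)\,(e(M+1))^M(M+2)^n=n^{O(en)}$.

Consider the following game on shapes, starting from the shape of the root. Prover chooses an axiom or rule instance of NW whose conclusion is the domain of the current shape. Refuter chooses a premise. The resulting shape and the grade of the move depend only on these choices and the current shape, since the construction uses only priorities and the relative order of dates. A player who cannot move loses. Prover wins an infinite play if the least grade that occurs infinitely often is even.

If $\Phi$ is valid, Prover wins by following an NW proof. Indeed, on an infinite branch some name $\alpha$ is reset infinitely often, by Lemma 1. Once $\alpha$ is present, the set of older names can only shrink, so it eventually stabilizes, say with $i-1$ elements. From then on no odd grade below $2i$ occurs, while every reset of $\alpha$ has grade at most $2i$.

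The game is a finite parity game, so Prover has a positional winning strategy. Unravelling this strategy gives an NW derivation of $\Phi$. If a node and a proper ancestor have the same shape, then Refuter can repeat the moves between them forever. So the least grade between them is even. ∎

### A.2 SI proofs

*Proof of Lemma 6.* Since every $\theta_z$ is a sentence, the translation does not change the free fixpoint variables of a formula.

(1) Use induction on $\chi$. In the clause for $\nu$, the lists $A$ and $R$ computed from $Y$ and $b$ are sublists of those computed from $Z$ and $a$. The claim follows because $\trianglelefteq$ is compatible with the connectives and with substitution.

(2) We omit the superscript $Z$ and put $k=\Omega(\xi)$. We first show, by induction on an arbitrary formula $\psi$, that
$$
\langle\psi[\xi/x]\rangle_b=\langle\psi\rangle_b[\langle\xi\rangle_b/x].
$$
This is clear if $\psi=x$ or if $x$ is not free in $\psi$. Otherwise $\psi$ is not a sentence, so it is not the type of any marker. Moreover, $\psi[\xi/x]$ is longer than $\xi$. If it is the type of a marker, then its priority exceeds $k$ by strictness, and the marker is not attached in $b$. So on both $\psi$ and $\psi[\xi/x]$ the translation commutes with the outermost connective, and the induction hypothesis applies.

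The subformulas of $\varphi$ that belong to $\mathsf{Fix}(\Phi)$ are shorter than $\xi$, and thus have priority less than $k$. On names of such priorities $a$ and $b$ agree, so $\langle\varphi\rangle_b=\langle\varphi\rangle_a$. The list $A$ of attached markers of type $\xi$ is also the same for $a$ and $b$, because $(k,t)$ owns no marker in $Z$. If $\eta=\mu$, this list is empty.

Therefore $\langle\xi\rangle_a$ and $\langle\xi\rangle_b$ have the same core $P=\eta x.\langle\varphi\rangle_a[A\vee x/x]$, and $\langle\xi\rangle_b\trianglelefteq A\vee P$. We conclude that
$$
\langle\varphi[\xi/x]\rangle_b=\langle\varphi\rangle_a[\langle\xi\rangle_b/x]\ \trianglelefteq\ \langle\varphi\rangle_a[A\vee P/x],
$$
and the right-hand side is the unfolding of $P$.

(3) Use induction on $\chi$. Suppose first that $\chi=\xi=\nu x.\varphi$. Then $C=R\vee z$ and $\delta=\langle\varphi\rangle^Z_a[A\vee x/x]$, and the first equation is immediate. Since $\xi$ is not a subformula of $\varphi$, we have $\langle\varphi\rangle^{Z^+}_a=\langle\varphi\rangle^Z_a$. If $z$ is attached, the core of $\langle\xi\rangle^{Z^+}_a$ is therefore
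$$
\nu x.\langle\varphi\rangle^Z_a[A\vee(\theta_z\vee x)/x]=P'.
$$
So $\langle\xi\rangle^{Z^+}_a$ is $R\vee(\theta_z\vee P')$ if $z$ is ready, and $R\vee P'$ if it is not.

If $\chi\neq\xi$, all three translations use the same clause with the same lists $A$ and $R$. The letter $z$ does not occur in the sentences of these lists. Substituting a sentence for $z$ thus commutes with prefixing $R$ and with the substitution of $A\vee x$ for the bound variable $x$. The claim follows from the induction hypothesis. ∎
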